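\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[unicode=true]{hyperref}
\allowdisplaybreaks

\newcommand{\oea}{\mbox{$(1+1)$~EA}\xspace}
\newcommand{\onemax}{\textsc{OneMax}\xspace}
\newcommand{\leadingones}{\textsc{Leading\-Ones}\xspace}
\newcommand{\binval}{\textsc{BinVal}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The $(1+1)$ EA Can Ignore Constant Noise on Every Function with
Polynomially Many Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
Antipov and Doerr showed that the $(1+1)$ evolutionary algorithm tolerates a
small constant noise strength on LeadingOnes if it never re-evaluates a
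solution. They asked whether this extends to other problems.

We answer this question without structural assumptions on the problem. Let the
mutation rate be $\chi/n$ and the rate of bitwise prior noise be $q/n$, where
$\chi$ and $q$ are arbitrary positive constants. On every function with
polynomially many values, the algorithm without re-evaluations has a polynomial
expected runtime from all initial solutions if and only if it has one in the
absence of noise. This is false for every $q=\omega(1)$. For functions with any
number of values, all fitness-level bounds and fitness-based drift bounds remain
valid up to a factor $O(n^{O(q)})$. Such a factor is unavoidable: the expected
runtime on the linear function BinVal is $n^{1+q/\chi\pm o(1)}$.
\end{abstract}

\section{Introduction}

A search heuristic with noisy access to its objective function can either
evaluate its current solution again for every comparison or keep the value it
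saw first. Most runtime analyses assume the former, and for the $(1+1)$
evolutionary algorithm (EA) their conclusions are negative. If the noise flips
$q$ bits in expectation before each evaluation, then a polynomial runtime
requires $q=O(n^{-1}\log n)$ on \onemax~\cite{Dro04,GK16} and
$q=O(n^{-2}\log n)$ on \leadingones~\cite{Sud21}.

Antipov and Doerr~\cite{AD25} found that keeping the first value can be far
better. With mutation rate $\chi/n$, the \oea without re-evaluations optimizes
\leadingones in quadratic time even for constant~$q$. For bitwise noise their
proof needs $q<\chi$ and reaches about $q=0.39$. They expected the phenomenon to
be general and left this for future research.

The other results on this strategy that we know of also concern single problems.
Qian, Yu, and Zhou~\cite{QYZ13} proved a polynomial bound for \onemax under
one-bit noise. There are positive results for the bi-objective benchmarks
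OneMinMax~\cite{DDHW23} and LOTZ, see the survey~\cite{Qia26}. For an ant colony
optimizer on stochastic shortest path problems, keeping old values is
harmful~\cite{ST12,DHK12}. General tools for noisy problems exist for
non-elitist populations~\cite{DL15,LQ24}, but these algorithms do not keep a
wrong value beyond one generation.

A general result for elitist algorithms meets an obvious obstacle. Bitwise noise
can report the fitness of a point at distance $k$ from the true solution, and
the algorithm may then accept nothing for about $n^k$ iterations. The next
accepted offspring can be overrated even more. On an arbitrary landscape it is
not clear that this process ends in polynomial expected time.

\emph{Our contribution:} We show that it does, and we derive from this a general
comparison between noisy and noise-free runtimes. Below, $C$ is a constant that
depends only on~$\chi$.
\begin{itemize}
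\item On \emph{every} function, the \oea without re-evaluations recovers from
overrated fitness values in expected time at most $Cn^{Cq}$
(Theorem~\ref{thm:recovery}). Hence every noise-free bound obtained from fitness
levels or from drift in the fitness holds under noise, up to a factor of this
form (Theorem~\ref{thm:drift}).

\item Let $f$ have $m$ values. Let $\cT_0$ and $\cT_q$ be the expected runtimes
without and with noise, each from a worst initial solution. Then
$\cT_q\le Cmn^{1+Cq}\,\cT_0$, and for bounded $q$ also $\cT_0=O(mn\cT_q^4)$
(Theorem~\ref{thm:main}). So among the functions with polynomially many values,
\emph{ignored noise of any constant strength does not change which ones are
solved in polynomial time}. For every $q=\omega(1)$ it does
(Theorem~\ref{thm:threshold}).

\item For all constants $\chi,q>0$, the expected runtime on \binval is
$n^{1+q/\chi\pm o(1)}$ (Theorem~\ref{thm:binval}). So the exponent of the
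overhead must be linear in~$q$. Moreover, the classic $O(n\log n)$ bound for
linear functions~\cite{DJW02,DG13} fails under arbitrarily weak constant noise.
\end{itemize}

Our main new argument bounds the probability that an evaluation leads to a state
that is hard to leave. It uses only the ranks of the search points and is thus
independent of the landscape. We combine it with two known ideas. One is the
distribution of the true offspring given the noisy one, due to Antipov, Doerr,
and Ivanova~\cite{ADI24}. The other comes from pseudo-marginal Monte Carlo
methods~\cite{Bea03,AR09}: a chain that keeps its noisy estimate is reversible
on a larger state space. We use this to treat plateaus. The division of a run
into phases is adapted from~\cite{AD25}.

\section{Preliminaries}

We write $[a..b]$ for the set of integers from $a$ to $b$ and $H$ for the Hamming
distance. By $E[X;F]$ we denote the expectation of $X$ times the indicator of the
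event~$F$. Throughout, $\chi>0$ is a constant, $n$ is sufficiently large, and
$0<q\le n^{1/3}$.\footnote{For larger $q$, a unique optimum is evaluated
correctly with probability at most $\exp(-n^{1/3})$, so the runtime is
super-polynomial even on \onemax.} Hidden constants never depend on the fitness
function. They may depend on~$\chi$, and they depend on $q$ only where $q$ is
assumed to be constant or bounded.

\subsection{Fitness Functions and Prior Noise}

We maximize an arbitrary function $f:\{0,1\}^n\to\R$. One example is
$\binval(x)=\sum_{i=1}^n2^{n-i}x_i$, which orders bit strings lexicographically.

\textbf{Standard bit mutation} flips the bits of a string independently with
probability $\mu=\chi/n$. Under \textbf{bitwise noise}, an evaluation of $y$
returns $f(z)$, where the \emph{evaluated string} $z$ arises from $y$ by
independent flips with probability $\nu=q/n$. Let $M$ and $N$ be the symmetric
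transition matrices of these two operators, and write
$M(x,S)=\sum_{y\in S}M(x,y)$, and likewise for other matrices. The product $R=MN$
flips bits independently with probability $\rho=\mu+\nu-2\mu\nu$. Thus
$R(x,z)=r_{H(x,z)}$, where $r_k=\rho^k(1-\rho)^{n-k}$ is decreasing in~$k$. We use
this formula for all integers $k\ge0$, and we put
\[
\gamma=\frac{\nu(1-\mu)}{\rho},\quad \theta=1-\gamma,\quad
\xi=\frac{\mu\nu}{1-\rho},\quad \kappa=(1-\mu)^{-n},\quad p=(1-\nu)^n .
\]
Note that $\max\{\mu,\nu\}\le\rho\le\mu+\nu$, that
$\gamma=(1\pm o(1))\frac{q}{\chi+q}$ and $\theta=(1\pm o(1))\frac{\chi}{\chi+q}$,
and that $\kappa=O(1)$ and $p\ge e^{-2q}$.

\subsection{The \texorpdfstring{\oea}{(1+1) EA}}

The \emph{state} of the \oea without re-evaluations is a pair $(x,v)$ of a parent
and a stored value. Initially, $v$ is the result of one noisy evaluation of the
initial solution. In each iteration the algorithm mutates $x$ into $y$ and
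evaluates $y$ once, with result $f(z)$. We call $(y,f(z))$ the \emph{candidate}.
It is accepted as the new state if $f(z)\ge v$. We write $(x_t,v_t)$ for the state
at the start of iteration $t\ge0$.

Fix a target $v^*$ among the values of $f$, by default the largest one. The
\emph{runtime} $T$ is the first $t$ with $f(x_t)\ge v^*$ and $v_t\ge v^*$. For
the default target this is the runtime studied in~\cite{AD25}.

The \emph{acceptance probability} and the \emph{depth} of a state are
\[
A(x,v)=R(x,\{z\mid f(z)\ge v\}),\qquad d(x,v)=\min\{H(x,z)\mid f(z)\ge v\}.
\]
Clearly $A(x,v)\ge r_{d(x,v)}$. We write $A$ for the acceptance probability of the
current state, and $A'$ and $d'$ for the acceptance probability and the depth of
the candidate.

A state is \emph{sound} if $f(x)\ge v$, that is, if its depth is zero. Otherwise
it is \emph{overrated}. We use the same words for the iterations that start in
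such states. A \emph{phase} consists of a sound iteration and all overrated
iterations directly following it. Phase~$0$ consists of the iterations before the
first sound one. Suppose that each phase has expected length at most $B$,
whichever sound state it starts in (for phase~$0$, whichever initial solution is
used). Whether $t$ is a sound iteration with $t<T$ is known at the start of
iteration~$t$. Therefore
\begin{equation}\label{eq:clock}
E[T]\le B\cdot\bigl(1+E[\text{number of sound iterations }t<T]\bigr).
\end{equation}

\subsection{Auxiliary Tools}

We use additive drift~\cite{HY04} in the following form, which is obtained by
summing the hypothesis over~$t$.

\begin{theorem}[Additive drift]\label{thm:add}
Let $(X_t)$ be a non-negative integrable process and $(I_t)$ a $\{0,1\}$-valued
process, both adapted to $(\mathcal F_t)$, and let $\delta>0$. If
$E[X_t-X_{t+1}\mid\mathcal F_t]\ge\delta I_t$ for all $t$, then
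$E[\sum_tI_t]\le E[X_0]/\delta$.
\end{theorem}

The next lemma is Bayes' rule, applied to each bit.

\begin{lemma}[Lemma~5 in~\cite{ADI24}]\label{lem:post}
Given the parent $x$ and the evaluated string $z$ of the offspring $y$, the bits
of $y$ are independent. If $z_i\ne x_i$, then $y_i=x_i$ with probability $\gamma$
and $y_i=z_i$ with probability~$\theta$. If $z_i=x_i$, then $y_i\ne x_i$ with
probability~$\xi$.
\end{lemma}

We call the last event a \emph{hidden flip}. The following lemma is the reason
why our results hold for all functions.

\begin{lemma}\label{lem:rank}
For every $f$, every string $y$, every $u>0$, and every integer $k\ge0$,
\begin{enumerate}
\item[(1)] $R(y,\{z\mid A(y,f(z))\le u\})\le u$;
\item[(2)] a noisy evaluation of $y$ gives a candidate with $d'\ge k$ and
$A'\le u$ with probability at most $\kappa\gamma^ku$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the set in~(1) is not empty, let $z_0$ be an element of least fitness. The set
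is contained in $\{z\mid f(z)\ge f(z_0)\}$, which has probability
$A(y,f(z_0))\le u$.

For~(2), let $j=H(y,z)$. Since $(1-\mu)(1-\nu)\le1-\rho$, we have
\begin{equation}\label{eq:ratio}
N(y,z)=\kappa\,\bigl(\nu(1-\mu)\bigr)^j\bigl((1-\mu)(1-\nu)\bigr)^{n-j}
\le\kappa\gamma^jR(y,z).
\end{equation}
If $d'\ge k$, then $j\ge k$. Now sum over $z$ and apply~(1).
\end{proof}

We also need a standard fact on reversible chains with killing. The
\emph{lifetime} of such a chain is its number of steps, including the one in
which it is killed.

\begin{lemma}\label{lem:killed}
Let $P\subseteq\{0,1\}^n$ and $\pi:P\to[p,1]$. Let $Q$ be the transition matrix
of a chain on $P$ that is killed in $x$ with probability $1-Q(x,P)>0$ and
satisfies $\pi(x)Q(x,y)=\pi(y)Q(y,x)$. Let
\[
\cE(g)=\frac12\sum_{x,y\in P}\pi(x)Q(x,y)(g(x)-g(y))^2
+\sum_{x\in P}\pi(x)(1-Q(x,P))g(x)^2
\]
and $\lambda=\min_{g\ne0}\cE(g)/\sum_x\pi(x)g(x)^2$. Then the minimum is attained
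by some $g\ge0$. The largest expected lifetime over all starting points is at
least $1/\lambda$ and at most $O(n/\lambda)$.
\end{lemma}

\begin{proof}
The matrix $Q$ is self-adjoint for the inner product with weights $\pi$, and
$\cE(g)=\langle g,(I-Q)g\rangle_\pi$. So $1-\lambda$ is its largest eigenvalue.
By the Perron--Frobenius theorem, this is also its norm, and there is an
eigenvector $g\ge0$. Started from the distribution proportional to $\pi g$, the
chain survives $t$ steps with probability $(1-\lambda)^t$. This gives the lower
bound. Started from $x$, it survives with probability
$(Q^t\mathbf 1)(x)\le\|Q^t\mathbf 1\|_\pi/\sqrt{\pi(x)}
\le\sqrt{2^n/p}\,e^{-\lambda t}$.
The sum over $t$ of the minimum of this bound and~$1$ is $O(n/\lambda)$.
\end{proof}

\section{Runtime Analysis}

\subsection{Recovery on Arbitrary Functions}

All our upper bounds rest on an estimate for the length of a phase.

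\begin{theorem}\label{thm:recovery}
There is a constant $C=C(\chi)$ such that for every $f:\{0,1\}^n\to\R$, a phase
starting in any sound state has expected length at most $Cn^{Cq}$. The same holds
for phase~$0$ with any initial solution.
\end{theorem}

States of small depth are easy to repair, so the difficulty lies in the deep
ones. The waiting time $1/A$ is a natural potential for them, but it fails.
By Lemma~\ref{lem:rank}, each dyadic range of $A'$ contributes little to
$E[1/A']$, but there are many such ranges. We compensate for this with a slowly
varying factor.

\begin{lemma}\label{lem:deep}
Let $k\ge1$ satisfy $\kappa\gamma^k\le\frac1{16}$, and call states of depth at
least $k$ \emph{deep}. An iteration starting in any non-deep state is directly
followed by an expected number of at most
\[
\Phi_k=\exp\Bigl(4\kappa\gamma^k\Bigl(\ln\frac1{r_k}
+\frac\gamma\theta\ln\frac1\rho\Bigr)\Bigr)=n^{O((k+q)\gamma^k)}
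\]
consecutive deep iterations. The same bound holds for the deep iterations at the
start of the run.
\end{lemma}

\begin{proof}
For $u>0$, let $j(u)$ be the least integer $j\ge k$ with $r_j\le u$, and let
$\eps(u)=\kappa\gamma^{j(u)}\le\frac1{16}$. A deep candidate with $A'\le u$
satisfies $r_{d'}\le u$, and hence $d'\ge j(u)$. By Lemma~\ref{lem:rank}, for
every offspring,
\begin{equation}\label{eq:tail}
\Pr[d'\ge k,\ A'\le u]\le u\,\eps(u).
\end{equation}
For $a>0$ define
\[
\varphi(a)=\exp\Bigl(4\int_0^a\frac{\eps(u)}u\,du\Bigr),\qquad
h(a)=\frac{\varphi(a)}a .
\]
We have $\eps=\kappa\gamma^k$ on $[r_k,\infty)$ and $\eps=\kappa\gamma^j$ on
$[r_j,r_{j-1})$ for $j>k$. Since $r_{j-1}/r_j\le1/\rho$, the integral is finite
and $\varphi(1)\le\Phi_k$. The asymptotic form of $\Phi_k$ follows from
$\ln(1/r_k)\le k\ln(1/\rho)+2n\rho$ and $\gamma/\theta=O(q)$.

Almost everywhere, $-h'(u)=(1-4\eps(u))\varphi(u)/u^2$, which lies in
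$[0,\varphi(u)/u^2]$. For every $b>0$, Fubini's theorem and~\eqref{eq:tail} give
\begin{equation}\label{eq:excess}
E\bigl[\max\{0,h(A')-h(b)\};\,d'\ge k\bigr]
\le\int_0^b\frac{\eps(u)\varphi(u)}u\,du=\frac{\varphi(b)-1}4 .
\end{equation}

We assign the potential $h(A)$ to deep states and the potential $0$ to all
others. Consider a deep state with $A=a$. Its candidate is accepted with
probability~$a$. By~\eqref{eq:excess} with $b=4a$, the expected decrease of the
potential is
\begin{align*}
a\,h(a)-E[h(A');\text{ accepted},\,d'\ge k]
&\ge\varphi(a)-a\,h(4a)-\frac{\varphi(4a)-1}4\\
&=\varphi(a)-\frac{\varphi(4a)}2+\frac14\ \ge\ \frac12 .
\end{align*}
The last step uses $\varphi(a)\ge1$ and $\varphi(4a)\le4^{1/4}\varphi(a)$, which
holds because $\eps\le\frac1{16}$.

After a non-deep iteration, and after the initial evaluation, the expected
potential is at most $E[h(A');d'\ge k]$. By~\eqref{eq:tail}
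and~\eqref{eq:excess} with $u=b=1$, this is at most
$\varphi(1)/16+\varphi(1)/4\le\Phi_k/2$. We conclude by applying
Theorem~\ref{thm:add} to the process stopped in the next non-deep state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Let $k\ge1$ be minimal with $\kappa\gamma^k\le\frac1{16}$. If $k=1$, then
$q=O(1)$ and $\gamma=O(q)$, and all overrated states are deep. Hence a phase has
expected length at most $1+\Phi_1\le2n^{O(q)}$.

If $k\ge2$, then $\gamma>1/(16\kappa)$ and so $q=\Omega(1)$. It follows that
$k\le1+\ln(16\kappa)/\theta=O(q)$ and $\Phi_k=n^{O(q)}$. In a non-deep state
$(x,v)$ there is a string $y$ with $f(y)\ge v$ and $H(x,y)<k$. With probability at
least $\mu^kp/\kappa=n^{-O(q)}$ it is created and evaluated without noise, which
ends the phase. Thus a phase contains $n^{O(q)}$ non-deep iterations in
expectation. By Lemma~\ref{lem:deep}, each of them, and the initial evaluation,
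adds at most $\Phi_k$ deep iterations in expectation.
\end{proof}

\subsection{Fitness Levels and Drift}

We first transfer the noise-free analyses that measure progress by the fitness.
The hypothesis of the following theorem does not involve the noise.

\begin{theorem}\label{thm:drift}
Let $g$ be a non-negative, non-increasing function on the values of~$f$. Assume
that for all $x$ with $f(x)<v^*$,
\[
\sum_{y:\,f(y)\ge f(x)}M(x,y)\bigl(g(f(x))-g(f(y))\bigr)\ge1 .
\]
Then under noise, $E[T]\le Cn^{Cq}(1+\max g)$ for every initial solution, where
$C=C(\chi)$.
\end{theorem}

\begin{proof}
Consider a sound iteration before $T$, with state $(x,v)$. Then $v<v^*$. If
$f(x)\ge v^*$, the target is reached when neither mutation nor noise flips a bit.
This has probability $p/\kappa$, so there are at most $\kappa/p$ such iterations
in expectation.

Let $f(x)<v^*$. With probability $p$ there is no noise, and then every $y$ with
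$f(y)\ge f(x)$ is accepted with its true value. Since $g(v)\ge g(f(x))$ and
$g(v_t)$ never increases, $g(v_t)$ decreases by at least $p$ in expectation. By
Theorem~\ref{thm:add}, there are at most $(\max g)/p$ such iterations in
expectation. The claim follows from~\eqref{eq:clock},
Theorem~\ref{thm:recovery}, and $1/p\le e^{2q}$.
\end{proof}

This covers the fitness-level method~\cite{Weg01}. If mutation leaves level $i$
for a better one with probability at least $s_i$, let $g=\sum_{j\ge i}1/s_j$ on
level $i$, with the sum taken over the levels below the target. It also covers
multiplicative drift~\cite{DJW12} with rate $\delta$ in the gap to the optimal
value~$v^*$. There we let $g(v^*)=0$ and
$g(v)=(1+\ln\frac{v^*-v}{\Delta})/\delta$ otherwise, where $\Delta$ is the least
positive gap.

\subsection{Functions with Polynomially Many Values}

Many problems are solved efficiently only because the \oea performs random walks
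on plateaus. Examples are maximum matchings on paths~\cite{GW03} and the Ising
model on rings~\cite{FW05}. Theorem~\ref{thm:drift} does not capture this. Our
main result needs no knowledge of why the noise-free algorithm is efficient.

\begin{theorem}\label{thm:main}
Let $f:\{0,1\}^n\to\R$ have $m\ge1$ values below the target. Let $\cT_q$ be the
maximum of $E[T]$ over all initial solutions, and let $\cT_0$ be the same
quantity without noise. Then
\begin{enumerate}
\item[(1)] $\cT_q\le C\,m\,n^{1+Cq}\,\cT_0$, where $C=C(\chi)$;
\item[(2)] if $q=O(1)$, then $\cT_0=O(m\,n\,\cT_q^4)$.
\end{enumerate}
In particular, if $q=O(1)$ and $m$ is polynomial in $n$, then $\cT_q$ is
polynomial if and only if $\cT_0$ is.
\end{theorem}

We relate both runtimes to the same spectral quantity. For a value $v<v^*$ let
$P=\{x\mid f(x)=v\}$ and $U=\{x\mid f(x)>v\}$. We extend functions $g:P\to\R$ by
zero to $U$ and put
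\[
\cE_v(g)=\sum_{\{x,y\}\subseteq P\cup U}M(x,y)(g(x)-g(y))^2,\qquad
\lambda_v=\min_{g\ne0}\frac{\cE_v(g)}{\sum_xg(x)^2}.
\]
These are the quantities of Lemma~\ref{lem:killed}, with $\pi=1$, for the
noise-free algorithm on $P$, killed when it enters~$U$. Since the algorithm never
returns to a value it has left,
\begin{equation}\label{eq:free}
\max_{v<v^*}\frac1{\lambda_v}\le\cT_0\le O(mn)\max_{v<v^*}\frac1{\lambda_v}.
\end{equation}

The upper bound under noise is a comparison of Dirichlet forms in the sense
of~\cite{DS93}.

\begin{lemma}\label{lem:plateau}
For $v<v^*$, the expected number of sound iterations with stored value $v$ is
$O(n/(p^2\lambda_v))$.
\end{lemma}

\begin{proof}
Such an iteration has its parent in $P\cup U$. If the parent is in $U$, the stored
value increases with probability at least $p/\kappa$. So there are at most
$\kappa/p$ of these iterations in expectation, which is within the claimed bound
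as $\lambda_v\le1$.

While the stored value is $v$, the parent performs a Markov chain on the whole
hypercube. It moves from $x$ to $y\ne x$ with probability $M(x,y)\pi(y)$, where
$\pi(y)=N(y,P)>0$. We kill the chain when the stored value increases, which has
probability $R(x,U)\ge pM(x,U)$. As $M$ is symmetric, this chain is reversible
with respect to~$\pi$.

Now observe the chain only at the times when it is in~$P$. This gives a killed
chain $Q$ on $P$, where $Q(x,y)$ is the total probability of the paths from $x$ to
$y$ with all inner points outside~$P$. Reversing these paths shows that $Q$ is
reversible with respect to~$\pi$. For distinct $x,y\in P$ we have
\[
\pi(x)\ge N(x,x)=p,\qquad Q(x,y)\ge pM(x,y),\qquad 1-Q(x,P)\ge pM(x,U).
\]
So the form $\cE$ of $Q$ satisfies $\cE\ge p^2\cE_v$. Since $\pi\le1$, we obtain
$\lambda\ge p^2\lambda_v$, and Lemma~\ref{lem:killed} bounds the number of
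iterations with parent in~$P$.
\end{proof}

For the converse we show that noise cannot widen a bottleneck by much.

\begin{lemma}\label{lem:converse}
If $q=O(1)$, then $\cT_q=\Omega(\lambda_v^{-1/4})$ for every value $v<v^*$.
\end{lemma}

\begin{proof}
We first find a bottleneck by the usual Cheeger argument~\cite{LS88}. Let $g\ge0$
attain $\lambda_v$, with $\sum_xg(x)^2=1$. Then
$\sum_{\{x,y\}}M(x,y)(g(x)+g(y))^2\le2$, and the Cauchy--Schwarz inequality gives
\[
\sum_{\{x,y\}\subseteq P\cup U}M(x,y)\,|g(x)^2-g(y)^2|\le\sqrt{2\lambda_v}.
\]
Let $S_s=\{x\in P\mid g(x)^2>s\}$. The left side equals
$\int_0^\infty\sum_{x\in S_s}M(x,(P\cup U)\setminus S_s)\,ds$, and
$\int_0^\infty|S_s|\,ds=1$. Hence there is a non-empty $S\subseteq P$ such that
$S^+=(P\cup U)\setminus S$ satisfies
\begin{equation}\label{eq:cheeger}
\frac1{|S|}\sum_{z\in S}M(z,S^+)\le\sqrt{2\lambda_v}.
\end{equation}

We describe the noisy algorithm by the pair $(x,z)$, where $z$ is the evaluated
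string that gave the stored value, and we kill it when $z$ leaves~$S$. For
$z,z'\in S$, it moves from $(x,z)$ to a different pair $(y,z')$ with probability
$M(x,y)N(y,z')$. It is therefore reversible with respect to the probability
distribution $w(x,z)=N(x,z)/|S|$ on $\{0,1\}^n\times S$. If we start it from $w$,
then at every time its distribution is pointwise at most~$w$. So it is killed in
any given iteration with probability at most
\[
\beta=\sum_{x,z}w(x,z)R(x,S^+)=\frac1{|S|}\sum_{z\in S}(NR)(z,S^+).
\]
The operator $NR$ flips bits independently with some probability
$\rho'\in[\mu,\mu+2\nu]$. Thus
\[
\sum_y\frac{(NR)(z,y)^2}{M(z,y)}
=\Bigl(1+\frac{(\rho'-\mu)^2}{\mu(1-\mu)}\Bigr)^n=O(1),
\]
and $(NR)(z,S^+)=O(M(z,S^+)^{1/2})$ by the Cauchy--Schwarz inequality. With
Jensen's inequality and~\eqref{eq:cheeger} we get $\beta=O(\lambda_v^{1/4})$.

Under $w$, the event $x=z$ has probability~$p$. Conditional on it, the chain
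survives $\lfloor p/(2\beta)\rfloor$ iterations with probability at
least~$\frac12$. Hence for some $x\in S$, the expected runtime from the state
$(x,v)$ is at least $p/(4\beta)$. With initial solution $x$, the run starts in
this state with probability at least~$p$. So $\cT_q\ge p^2/(4\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sound iterations before $T$ have a stored value below~$v^*$. By
Lemma~\ref{lem:plateau} and~\eqref{eq:free}, their expected number is
$O(mne^{4q}\cT_0)$. Now~\eqref{eq:clock} and Theorem~\ref{thm:recovery} give~(1).
Lemma~\ref{lem:converse} and~\eqref{eq:free} give~(2).
\end{proof}

\subsection{The Exact Exponent for \texorpdfstring{\binval}{BinVal}}

In the setting of~\cite{AD25}, ignoring the noise costs only a constant factor.
We now show that a polynomial factor occurs already on a linear function.

\begin{theorem}\label{thm:binval}
Let $\chi,q>0$ be constants. With a uniformly random initial solution, the
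expected runtime of the \oea without re-evaluations on \binval is
$n^{1+q/\chi\pm o(1)}$. The upper bound holds for every initial solution.
\end{theorem}

The exponent arises as follows. Suppose that noise sets the $j$-th zero-bit of the
parent to one. The next accepted offspring must appear to flip one of the first
$j$ zero-bits, and with probability $\gamma$ this flip is again due to noise. Such
a cascade reaches the first zero-bit with probability about $n^{\gamma-1}$, and
the algorithm then waits for about $n$ iterations. A second cascade can follow,
in which two flips must be due to noise each time, and so on. The $d$-th cascade
multiplies the expected length of the phase by about $n^{\gamma^d}$, and
$\sum_{d\ge1}\gamma^d=\gamma/\theta$ tends to $q/\chi$.

We state the lower bound in a form that we can use again later. Let $x$ be a
string whose zero-bits in the \emph{window} $[1..L]$ are in positions
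$i_1<\dots<i_K$, and let $D\ge1$ be a constant integer. Put $J=K-D+1$. For
$d\in[1..D]$ and $j\in[1..J]$, let $C_{d,j}$ be the set of strings whose first $d$
differences from $x$ are in positions $i_1,\dots,i_{d-1},i_{d-1+j}$. We consider
the following condition on~$f$.
\begin{equation}\label{eq:order}
f(z')>f(z)\quad\text{whenever } z'\in C_{d,j}\text{ and }
z\notin C_{d,1}\cup\dots\cup C_{d,j}.
\end{equation}
\binval satisfies it for every~$x$. Indeed, the union consists exactly of the
strings whose first $i_{d-1+j}$ bits are lexicographically at least those of~$z'$.

\begin{lemma}\label{lem:cascade}
Let $q=\Omega(1)$, $L(\mu+\nu)=o(1)$, and $K=\omega(1)$. If~\eqref{eq:order}
holds, then a phase starting in $(x,f(x))$ has expected length at least
$K^{\gamma+\gamma^2+\dots+\gamma^D-o(1)}$.
\end{lemma}

\begin{proof}
We say that a state has \emph{type} $(d,j)$ if its parent agrees with $x$ in the
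window, and its evaluated string differs from $x$ in the window exactly in
positions $i_1,\dots,i_{d-1},i_{d-1+j}$. By~\eqref{eq:order}, such a state is
overrated and has $A\le j\rho^d$. It accepts all candidates of type $(d,i)$ with
$i<j$. If $j=1$ and $d<D$, it accepts all candidates of type $(d+1,i)$. The state
$(x,f(x))$ accepts all candidates of type $(1,i)$.

If the parent agrees with $x$ in the window, the candidate has a given type
$(d,i)$ with probability at least $(1-L(\mu+\nu))\nu^d=:\sigma_d\rho^d$. Here
$\sigma_d\le1$ and $\sigma_d=\gamma^d\pm o(1)=\Omega(1)$.

Fix~$d$. Let $P_j$ be the minimum, over the states of type $(d,j)$, of the
probability of reaching type $(d,1)$ within the phase. Let
$S_j=P_1+\dots+P_j$. Then $P_1=1$. For $j\ge2$, considering the next accepted
candidate gives $P_j\ge\sigma_dS_{j-1}/j$. By Bernoulli's inequality,
\[
S_J\ge\prod_{j=2}^J\Bigl(1+\frac{\sigma_d}j\Bigr)
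\ge\prod_{j=2}^J\Bigl(1+\frac1j\Bigr)^{\sigma_d}\ge(J/2)^{\sigma_d}.
\]
For $d\ge2$, a state of type $(d-1,1)$ has $A\le\rho^{d-1}$. So for each $i$, the
next accepted candidate has type $(d,i)$ with probability at least
$\sigma_d\rho$. For $d=1$, the same bound holds for the candidate in the first
iteration of the phase. Hence the phase reaches type $(D,1)$ with probability at
least $\prod_{d=1}^D\sigma_d\rho(J/2)^{\sigma_d}$. It then lasts at least
$\rho^{-D}$ further iterations in expectation, which proves the claim.
\end{proof}

In the rest of this subsection, $f=\binval$ and $q$ is constant. As $f$ is
injective, we write states as $(x,z)$ and candidates as $(y,z')$, where $z$ and
$z'$ are the evaluated strings. For the upper bound we estimate the two factors
in~\eqref{eq:clock}.

\begin{lemma}\label{lem:count}
The expected number of sound iterations before $T$ is $O(n\log n)$.
\end{lemma}

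\begin{proof}
We divide $[1..n]$ into $O(1)$ intervals $I$ with $|I|(\mu+\nu)\le\theta/2$ and
$|I|\xi\le\theta\rho/8$, and we treat them from left to right. A prefix of
one-bits of $z$ is never lost. Suppose that $z$ has only one-bits before~$I$. Let
$Y_0$ count the $i\in I$ with $z_i=0$, let $Y_1$ count those with
$(x_i,z_i)=(0,1)$, and let $Y=Y_0+Y_1$. We show that $Y$ reaches zero after
$O(n\log n)$ sound iterations in expectation. This suffices, because a sound
state with $z=1^n$ has $x=1^n$.

Let $Y\ge1$. There are two ways in which a candidate can be accepted. In the
first, $z'$ differs from $z$ for the first time in a position $j\in I$ with
$z_j=0$. In the second, $z'$ agrees with $z$ up to the end of~$I$. Let $a_+$ and
$a_=$ be the probabilities of these two ways, so that $A=a_++a_=$. The bits of
$z'$ are independent, and each is a one-bit with probability at least~$\rho$.
Hence $a_+\ge Y_0\rho a_=$.

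In the first case, $(y_j,z'_j)=(1,1)$ with probability at least $\theta$ by
Lemma~\ref{lem:post}. Each pair $(x_i,z_i)=(1,1)$ is destroyed with probability
at most $\mu+\nu$: before $j$ this needs a hidden flip, and the bits after $j$ are
not affected by the conditioning. So $Y$ decreases by at least $\theta/2$ in
expectation. In the second case, Lemma~\ref{lem:post} gives an expected decrease
of at least $\theta Y_1-|I|\xi$. Since $\rho Y\le1$, the drift of $Y$ is at least
\[
\frac{a_+\theta}2+a_=\Bigl(\theta Y_1-\frac{\theta\rho}8\Bigr)
\ge\frac{a_+\theta}4+a_=\theta\rho\Bigl(\frac Y4-\frac18\Bigr)
\ge\frac{A\theta\rho Y}8 .
\]
Let $G(0)=0$ and $G(Y)=1+\ln Y$. Then $G(Y)-G(Y')\ge(Y-Y')/Y$ for all integers
$Y\ge1$ and $Y'\ge0$. So the drift of $G(Y)$ is at least $A\theta\rho/8$. This is
always non-negative, and it is $\Omega(1/n)$ in sound states, where
$A\ge r_0=\Omega(1)$. Theorem~\ref{thm:add} completes the proof.
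\end{proof}

For the length of a phase, the factor $\kappa$ in Lemma~\ref{lem:rank} would give
a wrong exponent. We remove it when the acceptance probabilities are not close to
a power of~$\rho$. Let $\ell=\ln n$, $b_d=\rho^{d-1}/\ell$, and
$W_d=[\ell\rho^d,b_d]$.

\begin{lemma}\label{lem:step}
Let $d\ge1$ be constant. Uniformly for all states with $A\in W_d$ and all
$u\in W_d$,
\[
\Pr[\text{accepted},\ A'\le u]\le(\gamma^d+o(1))\min\{A,u\}.
\]
\end{lemma}

\begin{proof}
Since $A\le b_d<r_{d-1}$, every accepted $z'$ differs from $x$ in at least $d$
positions. Let $i$ be the $d$-th of these, and call $(z'_1,\dots,z'_i)$ the
\emph{head} of~$z'$. Each head has probability at most $\rho^d$, and
$\rho^d\le\min\{A,u\}/\ell$. We split the event in question into three cases.

\emph{There is a hidden flip in $[1..i]$.} By Lemma~\ref{lem:post}, this case has
probability at most $An\xi=O(\rho^d)$.

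\emph{The offspring $y$ agrees with $x$ on $[1..i]$.} Then the parents $x$ and $y$
have the same probability of producing an evaluated string whose first $i$ bits
exceed the head. Hence $A(x,z')\le A'+\rho^d\le u+\rho^d$. Acceptance implies
$A(x,z')\le A$. By Lemma~\ref{lem:rank}(1), the strings $z'$ with both properties
have total probability at most $\min\{A,u\}+\rho^d$. Given $z'$, the offspring
agrees with $x$ on $[1..i]$ with probability at most~$\gamma^d$. So this case has
probability at most $\gamma^d(\min\{A,u\}+\rho^d)$.

\emph{Neither of these holds.} Then $y$ and $z'$ differ in at most $d-1$ positions
of $[1..i]$. Therefore $A'\ge r_{d-1}A''$, where $A''$ is the acceptance
probability of the state formed by the last $n-i$ bits of $y$ and $z'$, for
\binval on these bits (and $A''=1$ if $i=n$). Given the head and the first $i$
bits of $y$, mutation and noise act on the other bits as usual.
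Lemma~\ref{lem:rank}(2) with $k=0$ also holds for shorter strings with the same
$\mu$ and~$\nu$. It shows that $A'\le u$ has conditional probability at most
$\kappa u/r_{d-1}$.

At most one head is a prefix of~$z$. For every other head, either all extensions
are accepted or none is. So the heads with an accepted extension have total
probability at most $A+\rho^d\le2A$. The third case thus has probability at most
$2\kappa Au/r_{d-1}=O(\min\{A,u\}/\ell)$.
\end{proof}

\begin{lemma}\label{lem:binphase}
Every phase has expected length at most $n^{q/\chi+o(1)}$.
\end{lemma}

\begin{proof}
Let $\tau(b)$ be the expected number of iterations in the phase with $A>b$. In
phase~$0$ we count the initial evaluation as an additional iteration with $A=1$.
Then every phase begins with $A\ge r_0>b_1$.

\emph{Step 1: A rough bound.} Let $A>b\ge n^{-O(1)}$ and
$s=\lceil\ln n/\sqrt{\ln\ln n}\rceil$. We have
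$\Pr[H(x,z')\ge s]\le(n\rho)^s/s!=n^{-\omega(1)}$. So with probability at least
$b/2$, the candidate is accepted and $H(x,z')<s$. In this case $y=z'$ with
probability at least $\theta^s(1-\xi)^n=n^{-o(1)}$, and then the phase ends.
Consequently, from any point on, the phase contains at most $n^{o(1)}/b$ further
iterations with $A>b$ in expectation. In particular, $\tau(b_1)\le n^{o(1)}$.

\emph{Step 2: From $b_d$ to $b_{d+1}$.} Fix $d\ge1$ and a constant
$0<\eta<\frac{\chi}{\chi+q}$, and put $\alpha=(\frac q{\chi+q})^d+\eta<1$. For
$a\in W_d$ define
\[
\psi(w)=\min\{1,(a/w)^{1-\alpha}\}\ \text{ for }0<w\le b_d,\qquad
\psi(w)=0\ \text{ for }w>b_d .
\]
This function is a mixture of the indicator functions of the intervals $(0,u]$
with $u\in[a,b_d]\subseteq W_d$. In a state with $A\in(a,b_d]$,
Lemma~\ref{lem:step} therefore gives
\[
E[\psi(A');\text{ accepted}]\le(\gamma^d+o(1))\int_0^A\psi(w)\,dw
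\le\frac{\gamma^d+o(1)}{\alpha}\,A\psi(A)\le A\psi(A).
\]
So $\psi(A)$ is a supermartingale until $A$ leaves $(a,b_d]$. Hence from any
state, the probability of reaching $A\le a$ before $A>b_d$ is at most $\psi(A)$.
For an iteration with $A>b_d$, Lemma~\ref{lem:rank}(2) with $k=0$ gives
\[
E[\psi(A')]\le\kappa\int_0^{b_d}\psi(w)\,dw
\le\frac\kappa\alpha\,a\,(b_d/a)^\alpha=O(an^\alpha).
\]
If the phase reaches $A\le a$, then before the first such time it has a last
iteration with $A>b_d$. By a union bound over the iterations with $A>b_d$, the
phase reaches $A\le a$ with probability $O(\tau(b_d)an^\alpha)$. By Step~1, the
expected number of its iterations with $A\in(a/\ell^2,a]$ is thus at most
$\tau(b_d)n^{\alpha+o(1)}$. We can cover $(b_{d+1},b_d]$ by $O(\log n)$ such
intervals with $a\in W_d$. Therefore
\[
\tau(b_{d+1})\le\tau(b_d)\,n^{\alpha+o(1)} .
\]

\emph{Step 3: Deep states.} Since $\sum_{d\ge1}(\frac q{\chi+q})^d=q/\chi$, we
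obtain $\tau(b_k)\le n^{q/\chi+k\eta+o(1)}$ for every constant~$k$. States of depth
less than $k$ have $A\ge r_{k-1}>b_k$. For a sufficiently large constant $k$,
Lemma~\ref{lem:deep} now bounds the expected length of the phase by
\[
\tau(b_k)(1+\Phi_k)\le n^{q/\chi+k\eta+O((k+q)\gamma^k)+o(1)},
\]
where the constant in the $O$-term does not depend on~$k$. Choosing first $k$
large and then $\eta$ small brings the exponent arbitrarily close to $q/\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binval}]
The upper bound follows from~\eqref{eq:clock} and Lemmas~\ref{lem:count}
and~\ref{lem:binphase}.

For the lower bound we show that Lemma~\ref{lem:cascade} applies to many phases.
Let the algorithm run forever, and let $(x^k,z^k)$ be its state after $k$
accepted candidates. Either $z^{k+1}=z^k$, or the two strings first differ in some
position~$j$. Given $j$, the later bits of $z^{k+1}$ differ from those of $x^k$
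independently with probability~$\rho$. Together with Lemma~\ref{lem:post} this
yields
\begin{align*}
E[H(x^k,z^{k+1})]&\le E[H(x^k,z^k)]+1+n\rho,\\
E[H(x^{k+1},z^{k+1})]&\le\gamma\,E[H(x^k,z^{k+1})]+n\xi .
\end{align*}
We have $E[H(x^0,z^0)]=q$ and $\gamma=1-\Omega(1)$. So both left sides are at most
a constant $c$, for all~$k$. It follows that $E[H(x^k,x^{k+1})]\le2c$. By
Lemma~\ref{lem:post} and Jensen's inequality, also
$\Pr[x^{k+1}=z^{k+1}]\ge(1-\xi)^n\theta^c=\Omega(1)$.

Let $L=\lfloor n/\ln n\rfloor$ and $1\le k\le L/\ln n$. With probability $1-o(1)$,
the string $x^0$ has at least $L/3$ zero-bits in $[1..L]$ and, by Markov's
inequality, $H(x^0,x^k)\le L/12$. So with probability $\Omega(1)$, the $k$-th
acceptance starts a phase with $x^k=z^k$ and with at least $L/4$ zero-bits in the
window. These phases are distinct for distinct~$k$. They lie entirely before $T$,
because iteration $T$ is sound and $z=1^n$ from then on. By
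Lemma~\ref{lem:cascade}, $E[T]\ge n^{1+\gamma+\dots+\gamma^D-o(1)}$ for every
constant~$D$. This proves the lower bound.
\end{proof}

\subsection{Super-constant Noise}

The cascades also show that the equivalence in Theorem~\ref{thm:main} ends
exactly at constant noise strength.

\begin{theorem}\label{thm:threshold}
There is a function with $O(n)$ values and $\cT_0=O(n^{3/2})$ such that
$\cT_q=n^{\omega(1)}$ for every $q=\omega(1)$.
\end{theorem}

\begin{proof}
Let $L=\lfloor\sqrt n\rfloor$. If the first $L$ bits of $z$ begin with $1^a0^b1$,
where $a\ge0$ and $b\ge1$, let $\bar z=1^a0^b10^{L-a-b-1}$. Otherwise they have the
form $1^a0^{L-a}$, and we let $\bar z$ be this string. Define
$f(z)=\binval(\bar z)$. This function has at most $(L+1)^2$ values. A string with
more leading ones in the window $[1..L]$ is always better, and flipping only the
first zero-bit increases their number. So fitness levels give $\cT_0=O(nL)$.

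Let $x=0^n$. Then $C_{d,j}$ consists of the strings that begin with
$1^{d-1}0^{j-1}1$, and $z$ has this prefix if and only if $\bar z$ has it. Hence
$f$ inherits~\eqref{eq:order} from \binval. We have $L(\mu+\nu)=o(1)$. So with
initial solution $x$, the run starts in $(x,f(x))$ with probability $1-o(1)$, and
then $T$ is at least the length of the phase that begins there. Since
$\gamma=1-o(1)$, Lemma~\ref{lem:cascade} gives $\cT_q\ge L^{D-o(1)}$ for every
constant~$D$.
\end{proof}

\subsection{Discussion of the Theoretical Results}

Antipov and Doerr explained their result by the mutation being stronger than the
noise. For polynomial runtimes this is not needed. It suffices that a constant
fraction $\theta$ of the observed flips is real. The ratio $q/\chi$ appears
instead in the exponent. By Lemma~\ref{lem:cascade}, the exponent $Cq$ in
Theorem~\ref{thm:recovery} cannot be replaced by any constant smaller than
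$q/\chi$.

The cascades need many different fitness values close to a solution. Suppose
instead that $f$ takes at most $j+1$ values on each Hamming sphere of radius $j$,
as all functions of the number of one-bits do. By~\eqref{eq:ratio}, an evaluation
of $y$ flips $j$ bits and returns a given value $w$ with probability at most
$\kappa\gamma^jA(y,w)$. Hence
\[
E[1/A';\,d'\ge1]\le\kappa\sum_{j\ge1}(j+1)\gamma^j\le\tfrac12
\]
when $q$ is at most a suitable positive constant. The potential that is $1/A$ in
overrated states and $0$ in sound states then has drift at least $\frac12$ in
overrated states. Its expectation after a sound iteration, and after the initial
evaluation, is at most~$\frac12$. So~\eqref{eq:clock} holds with $B=2$, and the
proof of Theorem~\ref{thm:drift} loses only a constant factor. For small constant
$q$, the algorithm thus needs $O(n\log n)$ iterations on \onemax but
$n^{1+q/\chi\pm o(1)}$ on \binval. Without noise, both runtimes are
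$\Theta(n\log n)$.

\section{Conclusion}

The robustness that Antipov and Doerr observed on \leadingones is a general
property of the \oea without re-evaluations. Under bitwise noise of any constant
strength, it recovers from overrated values in polynomial expected time on every
function. Among the functions with polynomially many values, it solves the same
ones efficiently from all initial solutions as it does without noise. The price
is a polynomial factor, which already \binval requires.

Several questions remain open. Theorem~\ref{thm:main} compares worst initial
solutions and depends on the number of fitness values. We do not know whether
either restriction can be removed. The best exponent in
Theorem~\ref{thm:recovery} is determined only up to a constant factor. Finally,
Lemma~\ref{lem:rank} does not depend on how the evaluated solution was created,
so it may also be useful for algorithms with larger populations.

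\end{document}
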